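# Comparison of Multiple-try Metropolis with the Langevin diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprio, Power and Wang showed that the ideal limit of locally balanced Multiple-try Metropolis has spectral gap of order $d^{-1/2}$ on a Gaussian target. They expected similar results for smooth strongly log-concave targets. We show that this fails for fixed step sizes: there is such a target on which every step size gives a gap $O(d^{-1}\log d)$. We then randomise the step size and add occasional random-walk steps, and recover the rate in a much stronger form. For every target with Lipschitz log-gradient, the Dirichlet form of the resulting chain dominates that of the Langevin diffusion run for time $d^{-1/2}$, up to a power of $\log d$. No convexity, moment condition or remainder term is involved. Under a log-Sobolev inequality, the chain mixes in $\widetilde O(\kappa\sqrt d)$ iterations from every point of density $e^{-\widetilde O(d)}$. Both results also hold for implementable chains with finitely many Langevin tries.

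## 1 Introduction

A Metropolis–Hastings chain for a density $\pi$ on $\mathbb R^d$ draws one candidate per iteration, and accepts or rejects it. Multiple-try Metropolis [16] draws $n$ candidates and selects one using a weight function.

Caprio, Power and Wang [6] analyse this method as an approximation of an *ideal* chain, obtained as $n\to\infty$. For locally balanced weights [11, 19] and a standard Gaussian target, they prove that the ideal chain has spectral gap of order $d^{-1/2}$. Random Walk Metropolis only achieves $d^{-1}$ [3]. They leave open the extension to strongly log-concave targets with Lipschitz log-gradient.

We settle this question, and we also bound the burn-in from a deterministic starting point. Our only standing assumption is smoothness.

**Assumption 1.** $\pi=e^{-V}$ is a probability density on $\mathbb R^d$, and $\nabla V$ is $L$-Lipschitz.

### 1.1 Multiple-try kernels and main results

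Fix a proposal kernel $q$, a weight function $w>0$ and a number of tries $n$.

> **Algorithm 1: Multiple-try Metropolis, from state $x$**
> 1. Draw $Y_1,\dots,Y_n$ independently from $q(x,\cdot)$. Select $Y=Y_i$ with probability proportional to $w(x,Y_i)$.
> 2. Set $Z_1=x$, and draw $Z_2,\dots,Z_n$ independently from $q(Y,\cdot)$.
> 3. Let $\widehat W_x=n^{-1}\sum_i w(x,Y_i)$ and $\widehat W_Y=n^{-1}\sum_i w(Y,Z_i)$. Move to $Y$ with probability
> $$\min\Big\{1,\frac{\pi(Y)\,q(Y,x)\,w(Y,x)\,\widehat W_x}{\pi(x)\,q(x,Y)\,w(x,Y)\,\widehat W_Y}\Big\}.$$

The ideal chain is Metropolis–Hastings with proposal $q^w(x,y)\propto q(x,y)w(x,y)$. For a step size $h>0$, we consider two choices of $(q,w)$.

*Random-walk tries*, as in [6], use $q(x,\cdot)=\mathcal N(x,hI)$ and $w(x,y)=\sqrt{\pi(y)/\pi(x)}$. *Langevin tries* use
$$q_h(x,\cdot)=\mathcal N\big(x-\tfrac h2\nabla V(x),hI\big),\qquad w=e^{-b/2},\qquad b(x,y)=V(y)-V(x)-\nabla V(x)\cdot(y-x).$$
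Both give $q^w(x,y)\propto\sqrt{\pi(y)}\,e^{-|y-x|^2/2h}$, so they have the same ideal chain.

| Kernel | Description | Implementation |
|---|---|---|
| $P_{\infty,h}$ | ideal chain of [6] | intractable in general |
| $P^{\rm rw}_{n,h}$ | $n$ random-walk tries | uses $V$ |
| $P_{n,h}$ | $n$ Langevin tries | uses $V$ and $\nabla V$ |
| $P^{\rm MH}$ | Random Walk Metropolis with variance $h_*$, defined below | uses $V$ |

The kernel $P_{1,h}$ is the Metropolis-adjusted Langevin algorithm (MALA). We write $\gamma$ for the spectral gap and $\mathcal E$ for the Dirichlet form. Our first result shows that the Gaussian bound does not extend as it stands.

**Theorem 1 (Upper bounds for the ideal chain).** Let $d\ge2$.

(a) For each $a\in(0,1]$ there is a strongly log-concave product target with condition number $1+a$ such that
$$\sup_{h>0}\gamma(P_{\infty,h})\le C_a\frac{\log d}{d}.$$

(b) There is a strongly log-concave product target with condition number at most $3$ on which every mixture of the kernels $P_{\infty,h}$, $h>0$, has gap at most $C\log^2 d/\sqrt d$.

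*Proof.* See Section 4. ∎

Thus a fixed step size gains at most a logarithm over Random Walk Metropolis in the worst case. Part (b) leaves room for a mixture to reach $d^{-1/2}$, and we show that a simple one does.

Let $c_0$ be a sufficiently small absolute constant, and put
$$H=\frac{c_0}{L\sqrt d},\qquad J=\lceil\log_2\sqrt d\rceil,\qquad \mathcal H=\{2^{-j}H:0\le j\le J\},\qquad h_*=2^{-J}H\asymp\frac1{Ld}.$$
For $n\in\mathbb N\cup\{\infty\}$, define the lazy, $\pi$-reversible kernel
$$\bar P_n=\frac12\mathsf{Id}+\frac1{2(J+2)}\Big(P^{\rm MH}+\sum_{h\in\mathcal H}P_{n,h}\Big).$$
Define $\bar P_n^{\rm rw}$ in the same way from $P^{\rm rw}_{n,h}$. Let $S_t$ be the semigroup of the Langevin diffusion $dX_t=-\frac12\nabla V(X_t)\,dt+dB_t$. In the next two theorems, $C$ is an absolute constant.

**Theorem 2 (Comparison with the diffusion).** Under Assumption 1, for all $n\in\mathbb N\cup\{\infty\}$ and $f\in\mathrm L^2(\pi)$,
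$$\mathcal E(S_t,f)\le C\log^C(3d)\cdot\mathcal E(\bar P_n,f),\qquad t=\frac1{L\sqrt d}.$$
The same inequality holds for $\bar P^{\rm rw}_n$ with $t=\min\{\log(2n),\sqrt d\}/(Ld)$.

*Proof.* This follows by iterating Propositions 9 and 10; see Section 2.3. ∎

In particular, if $\operatorname{Var}_\pi f\le(\kappa/L)\,\pi(|\nabla f|^2)$ for some $\kappa\ge1$ and all $f$, then
$$\gamma(\bar P_n)\ge\frac1{C\kappa\sqrt d\,\log^C(3d)}.$$
Every weak Poincaré inequality for $S_t$ also passes to $\bar P_n$. The theorem therefore applies to multimodal and heavy-tailed targets.

Theorem 2 alone cannot give a burn-in shorter than order $d$. A cold start has $\mathrm L^2$ norm exponential in $d$, and a chain that holds with probability bounded below reduces this norm by only a constant factor per iteration. Our last result overcomes this obstruction.

**Theorem 3 (Mixing from a point).** Let Assumption 1 hold, and suppose that
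$$\operatorname{Ent}_\pi(f^2)\le\frac{2\kappa}{L}\,\pi(|\nabla f|^2)$$
for some $\kappa\ge1$ and all $f$. Let $n\le e^d$ or $n=\infty$. For $x\in\mathbb R^d$ and $\eta\in(0,1)$, put
$$\lambda_0=\log\frac{3\kappa d}\eta+\frac1d\log\frac{L^{d/2}}{\pi(x)}.$$
Then $\|\bar P_n^k(x,\cdot)-\pi\|_{tv}\le\eta$ for all $k\ge C\lambda_0^C\,\kappa\sqrt d$.

*Proof.* This combines Proposition 14 with Theorem 2; see Section 3.3. ∎

**Remark.** If $V$ is $m$-strongly convex, we may take $\kappa=L/m$. The second term of $\lambda_0$ is then at most $\log(3\kappa)+(V(x)-\min V)/d$. So the bound is $\widetilde O(\kappa\sqrt d)$ uniformly over $\{V\le\min V+O(d)\}$, which contains the mode and the typical set. By contrast, for the target of Theorem 1(a), this set contains a point at which $P_{\infty,h}$ with $h\asymp d^{-1/2}$ stays for $e^{\Omega(\sqrt d)}$ iterations.

### 1.2 Related work

Gagnon, Maire and Zanella [11] derive scaling limits for the ideal chain on Gaussian targets. As they and [19] explain, MALA is its first-order approximation, which motivates our Langevin tries. The ideal chain is also a special case of the method of Kutri and Scheichl [13]. Their mixing bound for strongly log-concave targets is $O(\kappa\max\{\kappa,d\})$ from a warm start.

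Pozza and Zanella [17] bound the gap of any reversible scheme with $n$ Gaussian random-walk tries of a common variance by $O(\kappa\log^2(nd)/d)$. This explains why the random-walk part of Theorem 2 needs very many tries to give a polynomial gain.

For MALA, $\widetilde O(\sqrt d)$ mixing from a warm start is known under strong log-concavity [9] and under isoperimetry [8]. The cold-start bound of [7] is linear in $d$. Lee, Shen and Tian [14] show that, for each fixed step size, some target forces a nearly linear relaxation time. Theorem 1 is an analogue for the ideal chain, with a single target for all step sizes. Part (b) adapts the cosine perturbations of [9, 14].

Grazzi, Livingstone and Riou-Durand [12] study the robustness given by random step sizes. The work closest to Theorem 2 is that of Qin [18], who obtains a spectral gap for MALA with a uniformly randomised step size. The idea of recovering a gap by randomisation belongs to these works, and we claim no priority for the gap of randomised MALA on strongly log-concave targets.

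The query complexity $\widetilde O(\kappa\sqrt d)$ under a log-Sobolev inequality is attained by approximate implementations of the proximal sampler [1, 10]. Theorem 3 attains it with a single, exactly reversible chain. As in [1], the proof first establishes a form of warm start, but here the chain produces it itself.

### 1.3 Notation and functional inequalities

Except in Section 4, we rescale so that $L=1$. We write $\lesssim$ for inequality up to an absolute constant. Derivatives of Lipschitz functions are taken almost everywhere. The norm $\|\cdot\|$ is that of $\mathrm L^2(\pi)$, and $|\cdot|_F$ is the Frobenius norm. The vectors $\xi,\xi'$ are standard Gaussian and independent of everything else. For a step size $h\le2H$ we write
$$\varepsilon=h\sqrt d,\qquad\text{so that } h\le\varepsilon\le1.$$

Integrating $\pi(x+z)\ge\pi(x)e^{-\nabla V(x)\cdot z-|z|^2/2}$ over $z$ gives
$$V\ge\tfrac12|\nabla V|^2.\tag{1}$$

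For a reversible kernel, $\mathcal E(P,f)=\frac12\iint\pi(dx)P(x,dy)(f(y)-f(x))^2$. Let $\mathcal L=-\Delta+\nabla V\cdot\nabla$, so that $S_t=e^{-t\mathcal L/2}$. We work with
$$\mathcal K_h(f):=\inf_u\big\{\|f-u\|^2+h\|\nabla u\|^2\big\}=\langle f,h\mathcal L(1+h\mathcal L)^{-1}f\rangle .$$
The minimiser is $(1+h\mathcal L)^{-1}f$. By spectral calculus, $\mathcal E(S_h,f)\lesssim\mathcal K_h(f)$, and $\mathcal K_h\le\mathcal K_{rh}\le r\mathcal K_h$ for $r\ge1$.

We use the following standard facts from [5], together with Gaussian concentration and the Gaussian Poincaré inequality.

* Bochner's formula gives
$$\pi(|\nabla^2v|_F^2)\le\|\mathcal Lv\|^2+\|\nabla v\|^2.\tag{2}$$
* If $\nu$ is $m$-strongly log-concave, then
$$\mathrm{KL}(\mu|\nu)\le\frac1{2m}\,\mu\Big(\Big|\nabla\log\frac{d\mu}{d\nu}\Big|^2\Big).\tag{3}$$
* For all probability measures $\mu,\nu$,
$$\mu(g)\le \mathrm{KL}(\mu|\nu)+\log\nu(e^g),\qquad \mu(A)\le\frac{\mathrm{KL}(\mu|\nu)+\log2}{\log(1/\nu(A))}.\tag{4}$$
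* Under the hypothesis of Theorem 3, $\pi$ is sub-Gaussian with variance proxy $\kappa$, and
$$\|S_tf\|\le\|f\|_{\mathrm L^r(\pi)},\qquad r=1+e^{-t/\kappa}.\tag{5}$$

We also need two facts about diffusions.

*Föllmer's representation* [15]. Draw an endpoint from a law $\nu$, and join $x$ to it by a Brownian bridge of duration $h$. For a constant vector $v$, the path solves $dX_t=(v+u_t)\,dt+dB_t$, where $u$ is adapted and
$$\mathbb E\int_0^h|u_t|^2dt=2\,\mathrm{KL}\big(\nu\,\big|\,\mathcal N(x+hv,hI)\big),$$
provided the right side is finite.

*Entropy along an Itô process.* Let $dX_t=a_t\,dt+dB_t$, with $X_0$ deterministic and $\mathbb E\int|a_t|^2dt<\infty$. Fix $\sigma>0$. Let $\mathsf H_t$, $G_t$ and $I_t$ be the differential entropy, the score and the Fisher information of $X_t'=X_t+\sqrt\sigma\xi$. Then $\mathsf H$ is absolutely continuous, and
$$\tfrac d{dt}\mathsf H_t=\tfrac12I_t-\mathbb E[a_t\cdot G_t(X_t')].\tag{6}$$
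Indeed, the law of $X_t'$ solves the continuity equation with velocity $\mathbb E[a_t|X_t']-G_t/2$, and $I_t\le d/\sigma$. So the chain rule for entropy [2, Chapter 10] applies.

## 2 Comparison of Multiple-try chains with the diffusion

The argument of [6] rests on a uniform lower bound for the acceptance probability, which fails outside the Gaussian case. We identify the points where it can fail. We then show that only a rapidly varying density can concentrate on them.

### 2.1 Acceptance probabilities

Let $V_s(x)=\mathbb EV(x+\sqrt s\xi)$, so that $\partial_sV_s=\frac12\Delta V_s$. For a unit vector $e$, we have $\partial_e\Delta V_s(x)=s^{-1/2}\,\mathbb E[\xi\cdot\nabla^2V(x+\sqrt s\xi)e]$. Hence
$$|\nabla\Delta V_s|\le\sqrt{d/s}.\tag{7}$$

**Definition (Roughness).** The roughness at scale $h$ is
$$\omega_h(x)=h^2|\nabla V(x)|^2+\sup_{0<s\le2h,\ 0\le t\le2h}|F_{s,t}(x)|,$$
where
$$F_{s,t}(x)=\sqrt{hs}\,\big(\Delta V_s(x-t\nabla V(x))-\Delta V_h(x)\big).$$

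By (7), each $F_{s,t}$ is $C\sqrt{hd}$-Lipschitz. The next lemma shows that moves are accepted with constant probability wherever the roughness is bounded.

**Lemma 4.** For $h\in\mathcal H$ there is a locally Lipschitz function $\Lambda(x,y)\ge0$ such that, for all $n\in\mathbb N\cup\{\infty\}$,
$$P_{n,h}(x,dy)\ge\tfrac12e^{-\Lambda(x,y)}q_h(x,dy),\qquad|\nabla\Lambda(x,y)|\lesssim|y-x|+\sqrt{hd}+h|\nabla V(x)|.$$
If $\omega_h(x)\le2$, then $\int\Lambda(x,y)\,q_h(x,dy)\lesssim1$. In particular, the acceptance probability at such an $x$ is bounded below by an absolute constant.

*Proof.* See Appendix A.2. ∎

Even where acceptance is rare, an accepted move is close to a Langevin step.

**Lemma 5.** Let $h\in\mathcal H$, and let $n\le e^d$ or $n=\infty$. For any $x$, the law $\nu$ of one step of $P_{n,h}$ from $x$, conditioned on acceptance, satisfies
$$\mathrm{KL}(\nu\,|\,q_h(x,\cdot))\lesssim h^2d+h^3|\nabla V(x)|^2.$$

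*Proof.* See Appendix A.1. ∎

### 2.2 Rough points are thin

The following estimate underlies both Theorem 2 and Theorem 3. The density $\rho$ need not be related to $\pi$.

**Proposition 6.** Let $h\le2H$. Let $\rho\in W^{1,1}(\mathbb R^d)$ be a probability density with $\nabla\rho=\rho G$, and let $W$ be a locally Lipschitz vector field. Then
$$\rho(\omega_h)\lesssim\varepsilon\log(3d)+\varepsilon\sqrt h\,\rho(|G-W|)+\varepsilon h\,\rho(|\nabla W|_F)+h^2\rho\big(|G|^2+|W|^2+|\nabla V|^2\big).$$

*Proof.* See Appendix A.3. ∎

**Corollary 7.** For $h\le2H$ and $f\in\mathrm L^2(\pi)$,
$$\int_{\{\omega_h>1\}}f^2\,d\pi\lesssim\varepsilon\log(3d)\,\|f\|^2+\mathcal K_{\varepsilon h}(f).$$

*Proof.* First let $u\in C_c^\infty$. Integration by parts gives $\pi(|\nabla V|^2u^2)=\pi(\operatorname{div}(u^2\nabla V))$, and hence
$$\pi(|\nabla V|^2u^2)\le2d\|u\|^2+4\|\nabla u\|^2.\tag{8}$$
Apply Proposition 6 with $\rho=u^2\pi/\|u\|^2$ and $W=-\nabla V$. Then $G-W=2\nabla u/u$ and $|\nabla W|_F\le\sqrt d$. Using (8), we obtain
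$$\pi(\omega_hu^2)\lesssim\varepsilon\log(3d)\|u\|^2+\varepsilon h\|\nabla u\|^2.$$
This extends to $u\in H^1(\pi)$ by density. Now take $u$ to be the minimiser in $\mathcal K_{\varepsilon h}(f)$, and use $f^2\le2u^2+2(f-u)^2$ and $\|u\|\le\|f\|$. ∎

### 2.3 Comparison across step sizes

Where a kernel accepts often, averaging $f$ over its moves gives a competitor in the definition of $\mathcal K_h$.

**Lemma 8.** Let $f$ be bounded, $h\in\mathcal H$ and $P=P_{n,h}$. There is a locally Lipschitz function $u$ such that
$$|u(x)-f(x)|^2+h|\nabla u(x)|^2\lesssim\int P(x,dy)(f(y)-f(x))^2\tag{9}$$
for almost every $x$ with $\omega_h(x)\le2$.

For $P=P^{\rm MH}$ and $h=h_*$, the same holds for almost every $x\in\mathbb R^d$. The acceptance probability of $P^{\rm MH}$ is everywhere bounded below by an absolute constant.

*Proof.* See Appendix A.4. ∎

Bounded functions are dense, and all our forms are continuous on $\mathrm L^2(\pi)$. So the second part gives
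$$\mathcal K_{h_*}(f)\lesssim\mathcal E(P^{\rm MH},f).\tag{10}$$
For larger steps, the rough points leave an error which lives at a much smaller scale.

**Proposition 9.** There is an absolute constant $c_1\in(0,\frac12)$ such that, if $h\in\mathcal H$ and $\varepsilon\log(3d)\le c_1$, then
$$\mathcal K_h(f)\lesssim\mathcal E(P_{n,h},f)+\mathcal K_{\varepsilon h}(f).$$

*Proof.* We may assume that $f$ is bounded. Take $u$ from Lemma 8, and let $v=(1+h\mathcal L)^{-1}f$. Then
$$\mathcal K_h(f)=\|f-v\|^2+h\|\nabla v\|^2,\qquad f-v=h\mathcal Lv.$$
The cutoff $\chi=\min\{1,(2-\omega_h)_+\}$ satisfies $|\nabla\chi|^2\lesssim hd\le1/h$. Using $\chi u+(1-\chi)v$ as a competitor, and $|u-v|\le|u-f|+|f-v|$, we get
$$\mathcal K_h(f)\lesssim\mathcal E(P_{n,h},f)+\int_{\{\omega_h>1\}}\big(|f-v|^2+h|\nabla v|^2\big)d\pi.$$

Apply Corollary 7 to $f-v$ and to each $\partial_iv$. Spectral calculus gives $\mathcal K_{\varepsilon h}(f-v)\le\mathcal K_{\varepsilon h}(f)$. By (2),
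$$h\sum_i\mathcal K_{\varepsilon h}(\partial_iv)\le\varepsilon h^2\pi(|\nabla^2v|_F^2)\le\varepsilon\mathcal K_h(f).$$
The integral is therefore at most a constant times $\varepsilon\log(3d)\mathcal K_h(f)+\mathcal K_{\varepsilon h}(f)$. For small $c_1$, the first term is absorbed into the left side. ∎

**Proposition 10 (Random-walk tries).** There is an absolute constant $c_2>0$ such that, if $h$ is as in Proposition 9 and $hd\le c_2\log n$, then
$$\mathcal K_h(f)\lesssim\mathcal E(P^{\rm rw}_{n,h},f)+\mathcal K_{\varepsilon h}(f)+\mathcal K_{h_*}(f).$$

*Proof.* See Appendix A.5. ∎

**Proof of Theorem 2.** Start from the largest $h\in\mathcal H$ to which the relevant proposition applies, or from $h_*$ if there is none. In either case $h\gtrsim t/\log(3d)$, so $\mathcal E(S_t,f)\lesssim\log(3d)\,\mathcal K_h(f)$.

Apply the proposition, and replace $\varepsilon h$ by the largest element of $\mathcal H$ not exceeding it. This costs at most a factor $2$. Repeat until the scale is at most $h_*$, and then use (10).

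Each repetition replaces $\varepsilon$ by at most $\varepsilon^2$. Initially $\varepsilon\le\frac12$, and $\varepsilon\ge c_0/(2\sqrt d)$ throughout $\mathcal H$. So there are $O(1+\log\log(3d))$ repetitions, each costing a constant factor. Finally, each kernel used has weight $1/(2J+4)$ in the mixture. ∎

## 3 Convergence analysis from a fixed starting point

Throughout this section the hypotheses of Theorem 3 hold, and $\bar P=\bar P_n$. We represent the accepted moves as a perturbed Langevin diffusion. We then show that this process meets rough points too rarely to be slowed down much.

### 3.1 Embedding in a diffusion

We first confine the chain to a sublevel set of $V$.

**Lemma 11.** If $R\ge V(x)$, then
$$\bar P^k(x,\{V>R\})\le k\exp\big(V(x)+Cd\log(3\kappa d)-R/2\big).$$

*Proof.* See Appendix B.1. ∎

Fix $\lambda\ge\log(3\kappa d)$ and a starting point $x$ with $V(x)\le d\lambda$. Let $T\ge1$, put $T_*=T\sqrt d$, and let $N\ge T_*$ be an integer. Set $\ell=\lambda+\log N$ and $R=Cd\ell$. By Lemma 11, we can choose this $C$ so that the chain $(\mathsf X_k)$ leaves $\{V\le R\}$ within $N$ iterations with probability at most $1/8$.

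Call an accepted proposal a *move*, and call its step size its *duration*. Let $\tau_k\in h_*\mathbb Z$ be the total duration of the moves in the first $k$ iterations. Define
$$k_*=\min\{k:\ k=N\ \text{ or }\ \tau_k\ge T\ \text{ or }\ V(\mathsf X_k)>R\}.$$
Interpolate the moves up to iteration $k_*$ by Brownian bridges, and continue afterwards with the Langevin diffusion. This gives a continuous process $(X_t)$ with $X_{\tau_k}=\mathsf X_k$ for $k\le k_*$. We claim that
$$dX_t=\big(u_t-\tfrac12\nabla V(X_t)\big)dt+dB_t,\qquad \mathcal U:=\mathbb E\int_0^\infty|u_t|^2dt\lesssim\ell N.\tag{11}$$

To see this, let the filtration reveal, at the start of each move, the number of preceding idle iterations and the kernel used. Suppose the move starts at $y$, and put $p=\nabla V(y)$. Then $|p|^2\lesssim d\ell$ by (1).

The conditional law $\nu$ of the endpoint satisfies $\mathrm{KL}(\nu|q_h(y,\cdot))\lesssim\ell$. For $P_{n,h}$ this is Lemma 5. For $P^{\rm MH}$, Lemma 8 gives $\nu\le C\mathcal N(y,h_*I)$, so the divergence is at most $C(1+h_*|p|^2)$.

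By Föllmer's representation, the bridge has drift $u'_t-p/2$, with $\mathbb E\int|u'_t|^2dt\lesssim\ell$. Put $u_t=u'_t+\frac12(\nabla V(X_t)-p)$. Over the move,
$$\mathbb E\int|X_t-y|^2dt\lesssim h\,(hd+h^2|p|^2+h\ell)\lesssim\ell.$$
Summing over at most $N$ moves proves (11).

### 3.2 Visits to rough points

The drift $u$ has no spatial regularity. Nevertheless, the score of $X_t$ is regular enough for Proposition 6, on average over time. We prove this by using the entropy gained under a small Gaussian convolution as a Lyapunov function.

**Lemma 12.** For $h_*\le h\le2H$,
$$\frac1h\int_0^T\mathbb E[1\wedge\omega_h(X_t)]\,dt\lesssim\ell\sqrt{NT_*}.$$

*Proof.* See Appendix B.2. ∎

The chain observes $X$ at random times, so we need a version that is uniform over short windows.

**Lemma 13.** For $h\in\mathcal H$, let $A_{t,h}$ be the event that $\omega_h(X_r)>1$ for some $r\in h_*\mathbb Z\cap[t,t+h]$. Then
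$$\frac1h\int_0^T\mathbb P(A_{t,h})\,dt\lesssim\ell\sqrt{NT_*}.$$

*Proof.* See Appendix B.3. ∎

### 3.3 Mixing

**Proposition 14.** Let $\lambda\ge\log(3\kappa d)$. There are $N\lesssim\lambda^7\kappa\sqrt d$ and $M\lesssim\lambda N$ with the following property. Whenever $V(x)\le d\lambda$, the law $\bar P^N(x,\cdot)$ dominates a measure of mass at least $\frac12$ whose density with respect to $\pi$ is at most $e^M$.

*Proof.* Take $T=C\kappa\lambda$ with $C$ large.

*Step 1: the total duration reaches $T$.* At a state $y$, the *preferred* kernel is $P_{n,h}$ for the largest $h\in\mathcal H$ with $\omega_h(y)\le1$. If there is no such $h$, it is $P^{\rm MH}$. Call an iteration *productive* if it uses the preferred kernel and accepts.

By Lemmas 4 and 8, each iteration is productive with conditional probability at least $c/(J+2)$. Hence $\mathbb Ek_*$ is at most $C(J+2)$ times the expected number of productive iterations among the first $k_*$.

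At most $T/H+1$ of these have duration $H$. A productive move of duration $h<H$ starts at a time $\tau<T$ with $\omega_{2h}(X_\tau)>1$. For fixed $h$, the corresponding intervals $(\tau-h,\tau]$ are disjoint, and $A_{t,2h}$ occurs for every $t\ge0$ in them. So there are at most
$$1+\frac1h\int_0^T\mathbf 1_{A_{t,2h}}\,dt$$
such moves. Summing over $h$ and using Lemma 13 gives $\mathbb Ek_*\lesssim\ell^3\sqrt{NT_*}$.

For $N=\lceil C'\lambda^6T_*\rceil$ we have $\ell\lesssim\lambda+\log C'$. So $\mathbb Ek_*\le N/8$ if $C'$ is large. The event
$$E=\{k_*<N,\ V(\mathsf X_{k_*})\le R\}$$
therefore has probability at least $\frac34$. On $E$ we have $\tau_{k_*}\in[T,T+1]$.

*Step 2: the law at that time.* Let $\mathbb Q$ be the law of the process from $x$ that is a Brownian motion until time $h_*$ and a Langevin diffusion afterwards. By Girsanov's theorem and (11), on $[0,T+1]$,
$$\mathrm{KL}(\operatorname{Law}(X)\,|\,\mathbb Q)\lesssim\mathcal U+\mathbb E\int_0^{h_*}|\nabla V(X_t)|^2dt\lesssim\lambda N.$$

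By (1), $V(x+z)\le2V(x)+|z|^2$. So under $\mathbb Q$, the law at time $h_*$ has density at most $e^{Cd\lambda}$ with respect to $\pi$. By (5) and the choice of $T$, the density at any time $t\ge T$ has $\mathrm L^2(\pi)$ norm at most $e$. Thus, if $\pi(A)\le e^{-M'}$,
$$\mathbb Q\big(X_t\in A\text{ for some }t\in h_*\mathbb Z\cap[T,T+1]\big)\lesssim d\,e^{-M'/2}.$$
Take $M'=C\lambda N$ with $C$ large. By (4), the same event has probability at most $\frac14$ for our process.

Let $\mu(\cdot)=\mathbb P(E,\ \mathsf X_{k_*}\in\cdot)$, which is absolutely continuous. Apply the last bound to $A=\{d\mu/d\pi>e^{M'}\}$. It gives $\mu(A^c)\ge\frac12$.

For $k<N$, the measures $\mu_k(\cdot)=\mathbb P(E,\ k_*=k,\ \mathsf X_k\in\cdot\setminus A)$ are at most $e^{M'}\pi$. By the Markov property, $\bar P^N(x,\cdot)$ dominates $\sum_k\mu_k\bar P^{N-k}$. This measure has mass at least $\frac12$ and is at most $Ne^{M'}\pi$. ∎

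**Proof of Theorem 3.** Apply Proposition 14 with $\lambda=C\lambda_0$, and let $r=\lceil\log_2(4/\eta)\rceil$. For large $C$, Lemma 11 gives
$$\sum_{j<r}\bar P^{jN}(x,\{V>d\lambda\})\le\eta/4.$$

Use the proposition in $r$ consecutive blocks of $N$ iterations. In each block, apply it to the mass that has not yet been extracted and lies in $\{V\le d\lambda\}$. Bounds on densities are preserved by $\bar P$. So $\bar P^{rN}(x,\cdot)$ is within total variation $\eta/2$ of a probability measure $f_0\pi$ with $f_0\le2re^M$.

Put $f_k=\bar P^kf_0$ and $y_k=\log\|f_k\|^2$. Let $t=d^{-1/2}$ and $\theta=\tanh(t/4\kappa)\asymp1/(\kappa\sqrt d)$. By (5) and interpolation between $\mathrm L^1$ and $\mathrm L^2$,
$$\langle f_k,S_tf_k\rangle=\|S_{t/2}f_k\|^2\le\|f_k\|^2e^{-\theta y_k}.$$
Since $\bar P$ is lazy, $\|f_{k+1}\|^2\le\|f_k\|^2-\mathcal E(\bar P,f_k)$. Theorem 2 now yields
$$y_{k+1}\le y_k-\frac{\min\{1,\theta y_k\}}{C\log^C(3d)}.$$
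Hence $y_k\le\eta^2/4$ after
$$C\log^C(3d)\Big(y_0+\theta^{-1}\log\frac4{\theta\eta^2}\Big)$$
iterations, and then $\|f_k\pi-\pi\|_{tv}\le\eta/2$. Both $y_0$ and $rN$ are $O(\lambda^8\kappa\sqrt d)$, which proves the theorem. ∎

## 4 Spectral gap upper bounds

We prove Theorem 1. Both targets have the form $\pi_1^{\otimes d}$, where $\pi_1\propto e^{-v}$, $\frac12\le v''\le2$ and $v'(0)=0$. In one dimension, define
$$z_h(s)=\mathbb E\,e^{-(v(s+\sqrt h\xi)-v(s))/2},\qquad \mu_h(s,y)=\pi_1(s)q^w(s,y),$$
$$A_h(s)=\int q^w(s,y)\sqrt{z_h(s)/z_h(y)}\,dy,\qquad \bar A_h=\pi_1(A_h)=\iint\sqrt{\mu_h(s,y)\mu_h(y,s)}\,ds\,dy.$$

The acceptance ratio of the ideal chain is $\prod_iz_h(x_i)/z_h(y_i)$. Since $\min\{1,r\}\le\sqrt r$, the acceptance probability at $x$ is at most $\prod_iA_h(x_i)$. Testing the Dirichlet form on indicators of small balls, and then on the coordinate $x_1$, gives
$$\gamma(P_{\infty,h})\le\inf_sA_h(s)^d,\qquad\mathcal E(P_{\infty,h},x_1)\lesssim\min\{h,1\}\,\bar A_h^{\,d-1}.\tag{12}$$
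The second bound uses $\iint(y-s)^2\mu_h\lesssim\min\{h,1\}$. This holds because $q^w(s,\cdot)$ is $(1/h+1/4)$-strongly log-concave, with mode within $\min\{h,1\}|s|$ of $s$. Note also that $\operatorname{Var}_\pi(x_1)\ge\frac12$.

**Large steps.** The function $z_h$ is not constant, since $z_h(s)\ge\mathbb E\,e^{-v'(s)\sqrt h\xi/2-h\xi^2/2}\to\infty$ as $|s|\to\infty$. So $\mu_h$ is not symmetric, and $\bar A_h<1$.

By Scheffé's lemma, $\mu_h$ is continuous in $h$ in $\mathrm L^1$. As $h\to\infty$, it converges to the non-symmetric density proportional to $\pi_1(s)\sqrt{\pi_1(y)}$. Thus
$$\sup_{h\ge h_0}\bar A_h<1\qquad\text{for every }h_0>0.\tag{13}$$

**Proof of (a).** Let $v(s)=\frac12s^2+\frac a2s_+^2$. With $\Phi$ the normal distribution function, put
$$g(s)=\mathbb Ev(s+\xi)-v(s)=\frac12+\frac a2\int_0^1\Phi(s/\sqrt t)\,dt.$$
Since $v(\sqrt hs)=hv(s)$, we have $z_h(\sqrt hs)=\mathbb E\,e^{-h(v(s+\xi)-v(s))/2}$, and
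$$A_h(\sqrt h)=\mathbb E\Big[e^{-h(v(1+\xi)-v(1))/2}\big(z_h(\sqrt h)\,z_h(\sqrt h(1+\xi))\big)^{-1/2}\Big].$$
By dominated convergence, the derivative of this expression at $h=0$ is
$$\frac{\mathbb Eg(1+\xi)-g(1)}4=\frac a8\int_0^1\Big(\Phi\big(\tfrac1{\sqrt{1+t}}\big)-\Phi\big(\tfrac1{\sqrt t}\big)\Big)dt<0.$$
So $A_h(\sqrt h)\le1-c_ah$ for small $h$. With (12) and (13), this gives
$$\gamma(P_{\infty,h})\le\min\big\{Ch,\ e^{-c_ad\min\{h,1\}}\big\}\le C_a\frac{\log d}d.$$
The point mentioned in the remark after Theorem 3 is $(\sqrt h,\dots,\sqrt h)$. ∎

**Proof of (b).** Let $v(s)=\frac12s^2-\sum_{j\ge1}a_j4^{-j}\cos(2^js)$, with $a_j=1/(4j^2)$. Then $\frac12\le v''\le\frac32$, and
$$g_h(s):=\mathbb Ev(s+\sqrt h\xi)-v(s)=\frac h2+\sum_ja_j4^{-j}\big(1-e^{-4^jh/2}\big)\cos(2^js).$$
For bounded $s$ and small $h$, Taylor expansion gives $\log z_h(s)=-\frac12g_h(s)+\frac h8v'(s)^2+O(h^{3/2})$.

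Let $s$ range over one period of $\cos s$, and let $y-s\in[\sqrt h/2,\sqrt h]$. On this region $\mu_h\gtrsim h^{-1/2}$, and
$$\log\frac{z_h(s)}{z_h(y)}=\frac{g_h(y)-g_h(s)}2+O(h^{3/2}).$$
Apply Parseval's identity in $s$, and keep only the frequency with $1\le4^jh<4$. For small $h$ we obtain
$$1-\bar A_h=\frac12\iint\mu_h\Big(1-\sqrt{z_h(s)/z_h(y)}\Big)^2\ge c\,a_j^2h^2-Ch^3\gtrsim\frac{h^2}{\log^4(1/h)}.$$
With (12) and (13), this gives $\sup_h\mathcal E(P_{\infty,h},x_1)\lesssim\log^2d/\sqrt d$. The Dirichlet form is linear in the kernel, so the bound holds for every mixture. ∎

## 5 Conclusions

The order $d^{-1/2}$ found in [6] is correct for locally balanced Multiple-try Metropolis on general smooth targets, but a single step size does not achieve it. Rejections concentrate where the gradient is very large or the smoothed Laplacian of $V$ varies quickly. That set is thin enough for smaller steps to cross it at polylogarithmic cost, both in equilibrium and during burn-in.

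We have not optimised the logarithmic factors or the constants. With random-walk tries, the gain of $\log n$ in Theorem 2 is visible only when it exceeds these factors. We have not proved Theorem 3 for finitely many random-walk tries.

## References

[1] J. M. Altschuler and S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. arXiv:2302.10249.

[2] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[3] C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34 (2024), 4022–4071.

[4] C. Andrieu, A. Lee and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* 24 (2018), 842–872.

[5] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

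[6] R. Caprio, S. Power and A. Q. Wang. Analysis of Multiple-try Metropolis via Poincaré inequalities. arXiv:2504.18409.

[7] Y. Chen, R. Dwivedi, M. J. Wainwright and B. Yu. Fast mixing of Metropolized Hamiltonian Monte Carlo: benefits of multi-step gradients. *J. Mach. Learn. Res.* 21(92) (2020), 1–72.

[8] Y. Chen and K. Gatmiry. A simple proof of the mixing of Metropolis-adjusted Langevin algorithm under smoothness and isoperimetry. arXiv:2304.04095.

[9] S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. arXiv:2012.12810.

[10] J. Fan, B. Yuan and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. *COLT*, 2023.

[11] P. Gagnon, F. Maire and G. Zanella. Improving multiple-try Metropolis with local balancing. *J. Mach. Learn. Res.* 24(248) (2023), 1–59.

[12] S. Grazzi, S. Livingstone and L. Riou-Durand. On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.

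[13] R. Kutri and R. Scheichl. Fast-mixing Markov chains without gradients. arXiv:2606.27564.

[14] Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.

[15] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* 49 (2013), 885–899.

[16] J. S. Liu, F. Liang and W. H. Wong. The multiple-try method and local optimization in Metropolis sampling. *J. Amer. Statist. Assoc.* 95 (2000), 121–134.

[17] F. Pozza and G. Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

[18] Q. Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847.

[19] G. Zanella. Informed proposals for local MCMC in discrete spaces. *J. Amer. Statist. Assoc.* 115 (2020), 852–865.

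## A Proofs for Section 2

Throughout this appendix, $p=\nabla V(x)$.

### A.1 Useful expressions and proof of Lemma 5

Define
$$\Gamma(x,y)=\tfrac h8\big(|\nabla V(x)|^2-|\nabla V(y)|^2\big),\qquad\psi(x)=-2\log\int w(x,y)\,q_h(x,dy).$$
Expanding the square gives $q_h(x,y)w(x,y)=\mathcal N(y;x,hI)\sqrt{\pi(y)/\pi(x)}\,e^{-h|p|^2/8}$. By exchangeability of the tries, for $y\ne x$,
$$P_{n,h}(x,dy)=q_h(x,dy)\,w(x,y)\,\mathbb E\Big[\min\Big\{\frac1{\widehat W_x},\frac{e^{\Gamma(x,y)}}{\widehat W_y}\Big\}\Big].\tag{14}$$
Here $Y_1=y$ and $Z_1=x$ are fixed, and the other samples are independent. For $n=\infty$, the formula holds with $\widehat W_x=e^{-\psi(x)/2}$ and $\widehat W_y=e^{-\psi(y)/2}$.

**A tilting bound.** Take at most $2e^d$ independent standard Gaussian vectors in $\mathbb R^d$, and let $\Xi$ be their largest norm. Tilt their joint law by a positive, locally Lipschitz function $\Theta$ with
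$$|\nabla\log\Theta|^2\lesssim h^2\Xi^2+h^2d+h^3|p|^2.\tag{15}$$
Let $K$ be the divergence of the tilted law from the original one. It is finite in each application below.

By (3), $K\lesssim h^2\,\mathbb E_\Theta\Xi^2+h^2d+h^3|p|^2$. By (4) with $g=\Xi^2/4$, we have $\mathbb E_\Theta\Xi^2\le4K+Cd$. Since $h\le c_0$ is small, it follows that
$$K\lesssim h^2d+h^3|p|^2,\qquad\mathbb E_\Theta\Xi^2\lesssim d+h^3|p|^2.\tag{16}$$

**The function $\psi$.** Let $Y=x-\frac h2p+\sqrt h\xi$. Both partial gradients of $b(x,y)$ have norm at most $|y-x|$. So $\Theta=w(x,Y)$ satisfies (15), and the tilted law of $Y$ is $q^w(x,\cdot)$. Differentiating $\psi(x)=-2\log\mathbb E\,e^{-b(x,Y)/2}$ and using (16) gives
$$|\nabla\psi(x)|\lesssim\int|y-x|\,q^w(x,dy)\lesssim\sqrt{hd}+h|p|.\tag{17}$$
Also, $q^w(x,\cdot)$ is $(1/h-1/2)$-strongly log-concave. Hence (3) gives
$$0\le\mathbb E\,b(x,Y)-\psi(x)=2\,\mathrm{KL}\big(q_h(x,\cdot)\,|\,q^w(x,\cdot)\big)\lesssim h^2d+h^3|p|^2.\tag{18}$$
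Concentration of the remainder $b$ at this scale is also the basis of [10].

**Proof of Lemma 5.** Write $Y_i=x-\frac h2p+\sqrt h\xi_i$. For $i\ge2$, write $Z_i=Y_1-\frac h2\nabla V(Y_1)+\sqrt h\xi_i'$. By (14), $\nu$ is the law of $Y_1$ after tilting by
$$\Theta=w(x,Y_1)\min\big\{1/\widehat W_x,\ e^{\Gamma(x,Y_1)}/\widehat W_{Y_1}\big\}.$$
This is at most $n$ when $n$ is finite, and at most a constant multiple of $w(x,Y_1)$ when $n=\infty$.

As functions of the Gaussian vectors, $\Gamma(x,Y_1)$ and every log-weight have gradient of norm at most $C(h\Xi+h^{3/2}|p|)$. For finite $n$, the gradient of $\log\widehat W$ is a convex combination of gradients of log-weights. For $n=\infty$, only $\xi_1$ is present, and we use (17). In both cases (15) holds. The lemma follows from (16), since taking a marginal does not increase the divergence. ∎

### A.2 Proof of Lemma 4

Set
$$\Lambda(x,y)=|\Gamma(x,y)|+|b(x,y)-b(y,x)|+|b(x,y)-\psi(x)|+|b(x,y)-\psi(y)|.$$
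The gradient bound follows from (17) and the gradient bounds for $b$.

We apply Jensen's inequality to the normalising sums, as is done for conditional resampling in [4]. The expectation in (14) is at least $(\mathbb E\widehat W_x+e^{-\Gamma}\,\mathbb E\widehat W_y)^{-1}$. Moreover,
$$\mathbb E\widehat W_x\le\max\{w(x,y),e^{-\psi(x)/2}\},\qquad\mathbb E\widehat W_y\le\max\{w(y,x),e^{-\psi(y)/2}\}.$$
So $\mathbb E\widehat W_x$ and $e^{-\Gamma}\mathbb E\widehat W_y$ are both at most $e^\Lambda w(x,y)$. This proves the lower bound on $P_{n,h}$.

Now suppose that $\omega_h(x)\le2$, and put $a=\Delta V_h(x)$. Write $\approx$ for equality up to an absolute additive constant. We have $h|p|\lesssim1$ and $\int_0^{2h}(hr)^{-1/2}dr\lesssim1$. So, for $s,t\in[0,2h]$,
$$V_s(x-tp)=V(x-tp)+\frac12\int_0^s\Delta V_r(x-tp)\,dr\approx V(x)-t|p|^2+\frac{sa}2.\tag{19}$$
Compare the cases $t=0$ and $t=h$, and use that $\nabla V_s$ is $1$-Lipschitz. For the same range of $s$ and $t$, this gives
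$$h\,p\cdot\nabla V_s(x-tp)\approx h|p|^2.\tag{20}$$

Let $x'=x-hp/2$ and $Y=x'+\sqrt h\xi$. Then $h\,\mathbb E|Y-x|^2\lesssim1$. By (19), (20) and Gaussian integration by parts,
$$\begin{aligned}
\mathbb E\,b(x,Y)&=V_h(x')-V(x)+\tfrac h2|p|^2\approx\tfrac12ha,\\
\mathbb E[b(x,Y)+b(Y,x)]&=h\Delta V_h(x')-\tfrac h2p\cdot(\nabla V_h(x')-p)\approx ha,\\
\mathbb E\,\Gamma(x,Y)&=-\tfrac h4p\cdot(\nabla V_h(x')-p)-\tfrac h8\mathbb E|\nabla V(Y)-p|^2\approx0.
\end{aligned}$$
By (18), $\psi(x)\approx ha/2$. Applying (18) at $Y$ gives
$$\mathbb E\psi(Y)\approx\mathbb E\big[V_h(Y-\tfrac h2r)+\tfrac h2r\cdot\nabla V(Y)-V(Y)\big],\qquad r=\nabla V(Y).$$
The gradient in $r$ of the bracket has norm at most $Ch(\sqrt{hd}+h|r|)$. Replacing $r$ by $p$ therefore changes the expectation by $O(1)$. Hence
$$\mathbb E\psi(Y)\approx V_{2h}(x-hp)+\tfrac h2p\cdot\nabla V_h(x')-V_h(x')\approx\tfrac12ha.$$

So each of the four expressions inside absolute values in $\Lambda(x,Y)$ has mean $O(1)$. By the Gaussian Poincaré inequality, each has variance at most $Ch(hd+h^2|p|^2)\lesssim1$. Thus $\mathbb E\Lambda(x,Y)\lesssim1$. The acceptance bound follows from Jensen's inequality. ∎

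### A.3 Proof of Proposition 6

We may assume that the right side is finite.

**Reduction to a finite maximum.** We have $|\Delta V_s|\le d$. Differentiating the Gaussian density gives $s|\partial_s\Delta V_s|\le d^{3/2}$. So $F_{s,t}(x)$ is $C\varepsilon d$-Lipschitz in $\sqrt{s/h}$. By (7), it is $C\sqrt{hd}\,h|p|$-Lipschitz in $t/h$.

Take a grid of mesh $1/d$ in these two variables, and list the resulting functions with both signs. This gives $O(d^2)$ functions $F_i$ such that
$$\omega_h\le\max_iF_i+C\big(\varepsilon+h^2|\nabla V|^2\big).\tag{21}$$
Put $\theta_i=e^{F_i/\varepsilon}/\sum_je^{F_j/\varepsilon}$. Then
$$\max_iF_i\le\sum_i\theta_iF_i+C\varepsilon\log(3d),\qquad\sum_i|\nabla\theta_i|\lesssim\frac{\sqrt{hd}}\varepsilon=h^{-1/2}.$$

**Divergence structure.** For given $s,t$, define a symmetric matrix field and a vector field by
$$M=\frac{\sqrt{hs}}2\int_h^s\nabla^2V_r\,dr,\qquad A(x)=\sqrt{hs}\,\big(\nabla V_s(x-t\nabla V(x))-\nabla V_s(x)\big).$$
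Then $\operatorname{div}M=\sqrt{hs}\,(\nabla V_s-\nabla V_h)$, and
$$\|M\|_{\rm op}\lesssim h^2,\qquad|\operatorname{div}M|\lesssim\varepsilon\sqrt h,\qquad|A|\lesssim h^2|\nabla V|.$$
By the chain rule,
$$F_{s,t}(x)=\operatorname{div}(\operatorname{div}M+A)(x)+t\sqrt{hs}\,\operatorname{tr}\big(\nabla^2V_s(x-tp)\nabla^2V(x)\big).$$
The last term is $O(\varepsilon^2)$.

**Two integrations by parts.** Let $M_i,A_i$ be the fields corresponding to $F_i$. Then
$$\sum_i\rho(\theta_iF_i)=-\sum_i\rho\big((\nabla\theta_i+\theta_iG)\cdot(\operatorname{div}M_i+A_i)\big)+O(\varepsilon^2).$$
In $G\cdot\operatorname{div}M_i$, write $G=(G-W)+W$. Apart from those containing $W\cdot\operatorname{div}M_i$, the terms sum to at most
$$C\rho\big(\varepsilon+h^{3/2}|\nabla V|+h^2|G||\nabla V|+\varepsilon\sqrt h\,|G-W|\big).$$
For the remaining terms, integrate by parts again:
$$\begin{aligned}-\sum_i\rho(\theta_iW\cdot\operatorname{div}M_i)&=\sum_i\rho\big((\nabla\theta_i+\theta_iG)\cdot M_iW+\theta_i\operatorname{tr}(M_i\nabla W)\big)\\&\lesssim\rho\big(h^{3/2}|W|+h^2|G||W|+\varepsilon h|\nabla W|_F\big).\end{aligned}$$
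All the fields and derivatives involved are $\rho$-integrable, so smooth cutoffs justify both integrations by parts. We conclude using $h^{3/2}r\le h+h^2r^2$ and $h\le\varepsilon$. ∎

### A.4 Proof of Lemma 8

Suppose that a function $k(x,y)\ge0$ satisfies, at the point $x$ and for all unit vectors $e$,
$$P(x,dy)\gtrsim k(x,y)\,dy,\qquad\int k\,dy\gtrsim1,\qquad\int\frac{(e\cdot\nabla_xk)^2}k\,dy\lesssim\frac1h.\tag{22}$$
Let $u(x)=\int k(x,y)f(y)\,dy\big/\int k(x,y)\,dy$. Then
$$\nabla u(x)=\frac{\int\nabla_xk(x,y)\,(f(y)-u(x))\,dy}{\int k(x,y)\,dy}.$$
Also $\int k\,(f(y)-u(x))^2dy\le\int k\,(f(y)-f(x))^2dy$. So Cauchy–Schwarz gives (9). For the choices of $k$ below, $u$ is locally Lipschitz by dominated convergence.

For $P_{n,h}$, take $k=e^{-\Lambda}q_h$. With $y=x-\frac h2p+\sqrt h\xi$,
$$e\cdot\nabla_x\log q_h(x,y)=h^{-1/2}\,\xi\cdot\big(I-\tfrac h2\nabla^2V(x)\big)e.$$
Hence (22) follows from Lemma 4 whenever $\omega_h(x)\le2$.

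For $P^{\rm MH}$, let $h=h_*$, $h'=h/(1+h)$ and $z=y-x$. Take
$$k(x,y)=\mathcal N(z;0,h'I)\,\min\{1,\zeta_+\}^2,\qquad\zeta=\frac{1-p\cdot z}{\sqrt{1+h'|p|^2}}.$$
We check the three conditions in (22).

* On $\{\zeta>0\}$ we have $V(y)-V(x)\le1+|z|^2/2$. Also $\mathcal N(z;0,hI)e^{-|z|^2/2}=(1+h)^{-d/2}\mathcal N(z;0,h'I)$, and $hd\le1$. This gives the first condition.
* Under $\mathcal N(0,h'I)$, the variable $\zeta$ is Gaussian with positive mean and second moment $1$. This gives the second condition, and hence the acceptance bound.
* On $\{0<\zeta<1\}$ we have $|\nabla_x\zeta|\lesssim|z|+h^{-1/2}$. This gives the third condition. ∎

### A.5 Proof of Proposition 10

For random-walk tries, the analogue of (14) holds with $\Gamma=0$. Using $\mathbb E\widehat W_x\le(qw)(x)+w(x,y)/n$, the Jensen argument of Appendix A.2 gives, for the off-diagonal densities,
$$P^{\rm rw}_{n,h}(x,y)\ge\tfrac14\min\Big\{P_{\infty,h}(x,y),\ n\,\mathcal N(y;x,hI)\min\{1,\pi(y)/\pi(x)\}\Big\}.$$
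Put $z=y-x$ and $\zeta=(|p\cdot z|+|z|^2)/\log n$. The second entry of the minimum is at least $n\,q_h(x,y)\,e^{-(|p\cdot z|+|z|^2)/2}$. This exceeds $q_h(x,y)$ when $\zeta\le1$. By Lemma 4,
$$P^{\rm rw}_{n,h}\ge\tfrac18k,\qquad k:=e^{-\Lambda}q_h\,(1-\zeta)_+^2.$$

Replace $\omega_h$ by $\omega'=\omega_h+Kh|\nabla V|^2/\log n$, where $K$ is a large absolute constant. Since $hd\ge c_0/2$, we have $1+hd\lesssim c_2\log n$. If $\omega'(x)\le2$, then under $q_h(x,\cdot)$,
$$\mathbb E\Lambda\lesssim1,\qquad\mathbb E\zeta\lesssim c_2+\frac1K,\qquad\mathbb E|\nabla_x\zeta|^2\lesssim\frac{|p|^2+hd}{\log^2n}\lesssim\frac1h.$$
For large $K$ and small $c_2$, Markov's inequality shows that $\Lambda\le C$ and $\zeta\le\frac12$ with probability at least $\frac12$. So (22), and hence (9), holds on $\{\omega'\le2\}$. The cutoff $\chi$ built from $\omega'$ still satisfies $|\nabla\chi|^2\lesssim1/h$.

By (8), the added term contributes at most $Kc_2(2\|u\|^2+4\|\nabla u\|^2/d)$ to $\pi(\omega'u^2)$. The proof of Corollary 7 therefore gives
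$$\int_{\{\omega'>1\}}f^2d\pi\lesssim\big(\varepsilon\log(3d)+Kc_2\big)\|f\|^2+\mathcal K_{\varepsilon h+Kc_2/d}(f).$$
Now repeat the proof of Proposition 9. Since $1/d\lesssim h_*\le h$, the additional terms are at most a constant times $Kc_2\,\mathcal K_h(f)+\mathcal K_{h_*}(f)$. The first is absorbed when $c_2$ is small. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 11

The off-diagonal density $k(x,y)$ of $\bar P$ is at most $e^{Cd\log(3d)}$. For finite $n\le e^d$, this follows from $P_{n,h}\le nq_h$ off the diagonal. For $n=\infty$, the function $\log q^w(x,\cdot)$ has $(2/h)$-Lipschitz gradient, so the argument for (1) bounds $q^w$ by $(2/h)^{d/2}$. The bound is immediate for $P^{\rm MH}$.

Detailed balance holds pointwise, so $k(x,y)\le e^{V(x)+Cd\log(3d)}\pi(y)$. Decomposing according to the first move gives
$$\bar P^j(x,\cdot)\le\delta_x+j\,e^{V(x)+Cd\log(3d)}\,\pi.$$

Let $\bar x$ be the mean of $\pi$. Sub-Gaussianity gives $\int e^{|y-\bar x|^2/4\kappa}\pi(dy)\le2^{d/2}$. By Cauchy–Schwarz, $\int\sqrt{\pi(y)}\,dy\le(C\kappa)^{d/4}$. Hence
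$$\pi(V>R)\le e^{-R/2}\int\sqrt{\pi(y)}\,dy\le(C\kappa)^{d/4}e^{-R/2}.\qquad∎$$

### B.2 Proof of Lemma 12

Put $a_t=u_t-\frac12\nabla V(X_t)$ and $\mathcal A=\ell(dT+N)$.

**Energy.** Itô's formula, applied to $V_s$ with $s\downarrow0$, gives
$$\mathbb EV(X_{T+1})+\frac14\int_0^{T+1}\mathbb E|\nabla V(X_t)|^2dt\le V(x)+\mathcal U+\frac{d(T+1)}2\lesssim\mathcal A.\tag{23}$$
Both terms on the left are non-negative, by (1).

**Fisher information.** Let $\delta=h_*/d$, and set
$$X_t'=X_t+\sqrt\delta\,\xi,\qquad X_t''=X_t'+\sqrt h\,\xi'.$$
Write $\mathsf H_t,G_t,I_t$ for the entropy, score and Fisher information of $X_t'$. Use tildes for those of $X_t''$.

By (6), $\frac d{dt}\mathsf H_t\ge I_t/4-\mathbb E|a_t|^2$. We have $-\mathsf H_0\lesssim d\log(3d)$. Non-negativity of relative entropy gives $\mathsf H_{T+1}\le\mathbb EV(X'_{T+1})\lesssim\mathcal A$. Hence
$$\int_0^{T+1}I_t\,dt\lesssim\mathcal A.\tag{24}$$

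**The entropy gained by smoothing.** The score of a convolution satisfies $\widetilde G_t(X_t'')=\mathbb E[G_t(X_t')\,|\,X_t'']$. Therefore
$$D_t:=\mathbb E\big|G_t(X_t')-\widetilde G_t(X_t'')\big|^2=I_t-\widetilde I_t.$$
Let $\Psi_t=\widetilde{\mathsf H}_t-\mathsf H_t$. By de Bruijn's identity, $0\le\Psi_t\le hI_t/2$. Subtracting two instances of (6) gives
$$\frac d{dt}\Psi_t=-\frac12D_t+\mathbb E\Big[a_t\cdot\big(G_t(X_t')-\widetilde G_t(X_t'')\big)\Big].$$

The difference of scores is orthogonal to all square-integrable functions of $X_t''$. So we may replace $a_t$ by $a_t+\frac12\nabla V(X_t'')$, which removes the large part of the drift. The new vector has mean square at most $2\mathbb E|u_t|^2+hd$. Thus
$$\frac d{dt}\Psi_t\le-\frac14D_t+2\mathbb E|u_t|^2+hd.$$
By (24), some $t_0\in[0,\varepsilon]$ has $\Psi_{t_0}\lesssim h\mathcal A/\varepsilon=\mathcal A/\sqrt d$. Integrating from $t_0$, and using $N\ge T_*$, we get
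$$\int_\varepsilon^TD_t\,dt\lesssim\frac{\mathcal A}{\sqrt d}+\mathcal U+hdT\lesssim\ell N.\tag{25}$$

**Application of Proposition 6.** Let $\rho$ be the density of $X_t'$, and put $W(y)=\mathbb E\,\widetilde G_t(y+\sqrt h\xi')$. This field is smooth, because the score of a Gaussian convolution has at most linear growth. Jensen's inequality gives
$$\rho(|G_t-W|^2)\le D_t,\qquad\rho(|W|^2)\le I_t.$$
Also
$$\nabla W(y)=h^{-1/2}\,\mathbb E\big[(\widetilde G_t(y+\sqrt h\xi')-G_t(y))\otimes\xi'\big].$$
The coordinates of $\xi'$ are orthonormal, so Bessel's inequality gives $\rho(|\nabla W|_F^2)\le D_t/h$.

The Lipschitz bound on $F_{s,t}$ and $\delta\le h/d$ give $\mathbb E\omega_h(X_t)\le2\rho(\omega_h)+C\varepsilon$. Proposition 6 and $1\wedge r\le\sqrt r$ now yield
$$\mathbb E[1\wedge\omega_h(X_t)]\lesssim\varepsilon\ell+\varepsilon\sqrt{hD_t}+h\big(I_t+\mathbb E|\nabla V(X_t)|^2\big)^{1/2}.$$
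Use this on $[\varepsilon,T]$, and the bound $1$ on $[0,\varepsilon]$. By Cauchy–Schwarz and (23)–(25),
$$\frac1h\int_0^T\mathbb E[1\wedge\omega_h(X_t)]\,dt\lesssim\ell T_*+\sqrt{hdT\cdot\ell N}+\sqrt{T\mathcal A}\lesssim\ell\sqrt{NT_*}.\qquad∎$$

### B.3 Proof of Lemma 13

Fix $t$. Put $y=X_t$, $p=\nabla V(y)$ and $\beta_r=B_{t+r}-B_t$. Let
$$U=\Big(\int_t^{t+h}|u_s|^2ds\Big)^{1/2},\qquad X^*=\sup_{r\le h}|X_{t+r}-y|.$$
We work on the event $\{\omega_{2h}(y)\le1\}$. It is determined at time $t$, and its complement has probability at most $\mathbb E[1\wedge\omega_{2h}(X_t)]$. On this event $h|p|\le1$, and Gronwall's inequality gives
$$X^*\lesssim1+\sqrt h\,U+\sup_{r\le h}|\beta_r|.$$

For $r\le h$ and $t'\le2h$,
$$X_{t+r}-t'\nabla V(X_{t+r})=y-(t'+r/2)p+\beta_r+O\big(\sqrt h\,U+hX^*\big).$$
By (7), $F_{s,t'}(X_{t+r})$ therefore differs by $O(\varepsilon U+h\sqrt{hd}\,X^*)$ from
$$\sqrt{hs}\,\Big[\Delta V_s\big(y-(t'+r/2)p+\beta_r\big)-\Delta V_h\big(y-rp/2+\beta_r\big)\Big].\tag{26}$$
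Given the past at time $t$, the mean of (26) is
$$\sqrt{hs}\,\Big[\Delta V_{s+r}\big(y-(t'+r/2)p\big)-\Delta V_{h+r}\big(y-rp/2\big)\Big].$$
Comparing each term with $\Delta V_{2h}(y)$ bounds this mean in absolute value by $2\omega_{2h}(y)$.

The expression (26) is $C\sqrt{hd}$-Lipschitz in $\beta_r$, so it is conditionally sub-Gaussian with scale $C\varepsilon$. There are $O(d^2)$ pairs $(s,t')$ in (21) and $O(\sqrt d)$ grid times in the window. The expected maximum of these fluctuations is thus $O(\varepsilon\ell)$.

Finally, $h^2|\nabla V(X_{t+r})|^2\le\omega_{2h}(y)+2(hX^*)^2$, and $1\wedge(hX^*)^2\le hX^*$. On our event, the expectation of $h(1+\sqrt{hd})X^*$ is at most $C\varepsilon(1+\mathbb EU)$. Combining these bounds with (21) and Markov's inequality,
$$\mathbb P(A_{t,h})\lesssim\mathbb E[1\wedge\omega_{2h}(X_t)]+\varepsilon\ell+\varepsilon\,\mathbb EU.$$

Divide by $h$ and integrate over $t\in[0,T]$. Lemma 12 bounds the first term, and the second contributes $\ell T_*$. By Cauchy–Schwarz and (11), the third contributes at most $\sqrt{hdT\,\mathcal U}\lesssim\sqrt{\ell NT_*}$. ∎
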